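# Satisfiability of a Probabilistic Logic for Continuous-time Markov Chains Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous linear-time logic (CLL) describes how the probability distribution of a finite continuous-time Markov chain (CTMC) evolves over bounded time. Guan and Yu showed that its model-checking problem is decidable under Schanuel's conjecture. This paper asks whether one can decide if a CLL formula has a model at all. We prove that one cannot, whether the rates and initial probabilities are rational or real, and even for formulas that name a bounded number of states. The size and structure of the model are unrestricted, and no conjecture is assumed. For rational chains, conjunctions of "eventually" formulas suffice, and the proof uses the recent negative solution of Hilbert's tenth problem over the rationals. For real chains, the proof uses time reset and the classical theorem over the integers. In both cases, CLL has no sound and complete effective proof system.

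## 1 Introduction

A *continuous-time Markov chain (CTMC)* moves its initial distribution along a curve in the probability simplex. Guan and Yu [1] introduced *continuous linear-time logic (CLL)* to specify properties of this curve, following the treatment of discrete-time chains in [2]. The atomic proposition $\langle s,\mathcal I\rangle$ says that the probability of state $s$ lies in the interval $\mathcal I$. Such propositions are combined by *multiphase timed until formulas* with bounded time intervals. The main theorem of [1] is that, under Schanuel's conjecture, one can decide whether a given rational CTMC satisfies a given formula.

A specification is often written before the system exists, so one also wants to know whether it is consistent. This is the *satisfiability problem*. For CLL, consistency depends on more than the logical form of the specification. Consider the following requirement:

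> At some time in $(0,1]$, states $0,1,2$ have probabilities $\frac12,\frac14,\frac14$. Moreover, the probability of state $0$ crosses $\frac13$ three times.

A cycle on three states meets it from a suitable real initial distribution. We shall see that no chain with rational rates and rational initial distribution meets it, however many states are added.

There are reasons to expect satisfiability to be decidable. CLL is time-bounded, and time-bounded satisfiability of metric temporal logic is decidable [3]. Satisfiability of the probabilistic logic PCTL is undecidable [4], but with real probabilities and a fixed number of states it reduces to the decidable theory of the real field. Furthermore, a CLL formula has little control over its models. It cannot mention a rate, forbid a transition or compare two probabilities. It only compares single probabilities with constants along one trajectory.

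In this paper, we show that CLL satisfiability is nevertheless undecidable. The difficulty is to force an entirely unknown rate matrix, of unknown size, to do arithmetic. Our starting point is that a formula can prescribe the whole distribution at one unspecified positive time. All unnamed states then have probability zero forever, which bounds the number of exponential modes in the trajectory. We add requirements that use up every one of these modes. The remaining freedom is a list of rational roots of polynomials in the rational case, and a list of integer frequencies in the real case. These lists serve as the unknowns of a Diophantine equation.

Our main contributions are the following.

- *Proving* that satisfiability by rational CTMCs, the models of [1], is undecidable, already for conjunctions of formulas $\Diamond^{(0,1]}(a_1\wedge\dots\wedge a_k)$ with atomic $a_i$. This uses the 2026 solution of Hilbert's tenth problem over $\mathbb Q$ [7,8].
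- *Proving* that satisfiability by real CTMCs is undecidable. This does not depend on [7,8].
- *Showing* that both results hold with a bounded number of named states, and that in neither case can the valid formulas be recursively enumerated.

**Organization of this paper.** Section 2 collects the number theory that we use, and Section 3 recalls CTMCs and CLL. Section 4 states the problem and the main theorems. Sections 5 and 6 treat rational and real chains. Examples and related works follow in Sections 7 and 8, and Section 9 concludes.

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, and $\mathbb K$ denotes either $\mathbb Q$ or $\mathbb R$. The all-ones column vector is $\mathbf 1$. We use *Descartes' rule* in the following form: a nonzero real polynomial with at most $N$ terms has fewer than $N$ positive roots.

We need two classical transcendence results, which we state together (see [5]).

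**Theorem 1 (Hermite–Lindemann and Gelfond–Schneider).** *Let $\alpha,\beta$ be nonzero complex numbers such that $e^\alpha$ and $e^\beta$ are algebraic. Then $\alpha$ is transcendental, and $\beta/\alpha$ is either rational or transcendental.*

Fix a recursively enumerable set $H\subseteq\mathbb N$ that is not recursive.

**Theorem 2 (Hilbert's tenth problem).**

1. *There is an integer polynomial $F_{\mathbb N}$ such that, for $b\in\mathbb N$, the equation $F_{\mathbb N}(b,\mathbf y)=0$ has a solution in natural numbers if and only if $b\in H$.*
2. *There is an integer polynomial $F_{\mathbb Q}$ such that, for $b\in\mathbb N$, the equation $F_{\mathbb Q}(b,\mathbf y)=0$ has a solution in rational numbers if and only if $b\in H$.*

Part 1 is the Davis–Putnam–Robinson–Matiyasevich theorem [6]. Undecidability over $\mathbb Q$ was first obtained in the preprint [7]. The form stated in part 2 is contained in the preprint of Bhargava and Burungale [8, Corollary 1.2(1)].

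## 3 CTMCs and Continuous Linear-time Logic

**Definition 1.** A *$\mathbb K$-chain* is a triple $(S,Q,\mu)$. Here $S$ is a finite set of states, $\mu\in\mathbb K^S$ is a probability distribution, and $Q\in\mathbb K^{S\times S}$ is a *rate matrix*: its off-diagonal entries, the *rates*, are nonnegative, and its columns sum to zero. The distribution at time $t\ge0$ is $\mu_t=e^{Qt}\mu$.

We use the following standard facts. The map $t\mapsto\mu_t$ is analytic. Every nonzero eigenvalue of $Q$ has negative real part. The limit $\mu_\infty=\lim_{t\to\infty}\mu_t$ exists and satisfies $Q\mu_\infty=0$.

**Definition 2 ([1]).** The *state formulas* and *path formulas* of CLL are given by
$$\Phi::=\mathbf{true}\mid\langle s,\mathcal I\rangle\mid\neg\Phi\mid\Phi\wedge\Phi,$$
$$\varphi::=\mathbf{true}\mid\Phi_0U^{\mathcal T_1}\Phi_1\cdots U^{\mathcal T_n}\Phi_n\mid\neg\varphi\mid\varphi\wedge\varphi,$$
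where $\mathcal I\subseteq[0,1]$ and $\mathcal T_k\subseteq[0,\infty)$ are bounded intervals with rational endpoints.

The atom $\langle s,\mathcal I\rangle$ holds at time $t$ if $\mu_t(s)\in\mathcal I$, and Boolean connectives have their usual meaning. A chain satisfies $\Phi_0U^{\mathcal T_1}\cdots U^{\mathcal T_n}\Phi_n$ if there are times $0=\tau_0\le\dots\le\tau_n$ such that

- $\tau_k-\tau_{k-1}\in\mathcal T_k$ for $1\le k\le n$;
- $\Phi_{k-1}$ holds at every $t\in\tau_{k-1}+\mathcal T_k$ with $t<\tau_k$, for $1\le k\le n$;
- $\Phi_n$ holds at $\tau_n$.

Thus time is reset after each phase. As usual, $\Diamond^{\mathcal T}\Phi=\mathbf{true}\,U^{\mathcal T}\Phi$ and $\Box^{\mathcal T}\Phi=\neg\Diamond^{\mathcal T}\neg\Phi$. We also write
$$\mathrm{Seq}(\Psi_1,\dots,\Psi_r)=\Psi_1U^{(0,1]}\Psi_2U^{(0,1]}\cdots\Psi_rU^{(0,1]}\mathbf{true}.$$
This formula says that there are times $0=\tau_0<\dots<\tau_r$, with gaps at most $1$, such that $\Psi_k$ holds throughout $(\tau_{k-1},\tau_k)$.

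**Definition 3.** A *snapshot* is a formula $\Diamond^{(0,1]}\Phi$ in which $\Phi$ is a conjunction of atoms. For a rational distribution $\nu$ on a finite set $V$, the *complete snapshot* of $\nu$ on $V$ is
$$\Diamond^{(0,1]}\bigwedge_{s\in V}\langle s,[\nu(s),\nu(s)]\rangle .$$

A conjunction of snapshots is a finite list of partial observations of the distribution, without time stamps.

## 4 CLL Satisfiability

A *$\mathbb K$-model* of a path formula $\varphi$ is a $\mathbb K$-chain that contains the states named in $\varphi$ and satisfies $\varphi$. It may have any number of further states. We call $\varphi$ *$\mathbb K$-valid* if $\neg\varphi$ has no $\mathbb K$-model.

**Problem 1 (CLL Satisfiability over $\mathbb K$).** Given a path formula, decide whether it has a $\mathbb K$-model.

**Theorem 3.** *There is a constant $d_1$ such that CLL satisfiability over $\mathbb Q$ is undecidable for conjunctions of snapshots that name at most $d_1$ states.*

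**Theorem 4.** *There is a constant $d_2$ such that CLL satisfiability over $\mathbb R$ is undecidable for formulas that name at most $d_2$ states.*

In each case we compute, from $b\in\mathbb N$, a formula $\varphi_b$ with two properties. If $b\notin H$, it has no $\mathbb K$-model. If $b\in H$, it has a $\mathbb K$-model on exactly the named states, with all rates positive. Since the complement of $H$ is not recursively enumerable, we also obtain the following.

**Corollary 1.** *For $\mathbb K=\mathbb Q$ and for $\mathbb K=\mathbb R$, the $\mathbb K$-valid formulas are not recursively enumerable, so they have no sound and complete effective proof system. Problem 1 remains undecidable if models must be irreducible, or must have no unnamed states.*

Under Schanuel's conjecture, satisfiability over $\mathbb Q$ is recursively enumerable: run the model checker of [1] on all rational chains. So, under that conjecture, the rational problem is exactly as hard as the halting problem.

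The proofs of all lemmas are in Appendix A. Both reductions begin by removing the unnamed states.

**Lemma 1.** *The real span $W$ of $\{\mu_t:t\ge0\}$ equals the span of $\{Q^k\mu:k\in\mathbb N\}$. If the chain satisfies a complete snapshot on $V$, then every vector in $W$ is supported on $V$.*

## 5 Rational Chains

For a rational chain, a complete snapshot also rules out complex eigenvalues and polynomial factors in the trajectory.

**Lemma 2.** *Suppose that a $\mathbb Q$-chain satisfies a complete snapshot on $V$. Then there are $\lambda>0$ and integers $0=n_0<\dots<n_r$, with $r<|V|$, such that every $\mu_t(s)$ is a real linear combination of $u^{n_0},\dots,u^{n_r}$, where $u=e^{-\lambda t}$.*

The exponents $n_j$ are still unknown. The next lemma shows how three states can determine the whole space that these monomials span.

**Lemma 3.** *Let $\mathcal P\subseteq\mathbb R[u]$ be spanned by $u^{n_0},\dots,u^{n_r}$, where $0=n_0<\dots<n_r$ and $r\le D$. Let $p$ be a real polynomial of degree $D$ whose $D+1$ coefficients are all nonzero. If $g\in\mathcal P$ is nonconstant and $g^D,p(g)\in\mathcal P$, then $1,g,\dots,g^D$ is a basis of $\mathcal P$.*

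We will use $g$ as a clock. Every state probability is then a polynomial of degree at most $D$ in the clock, and snapshots can prescribe values and common roots of these polynomials. Such conditions express equations of the following kind.

**Definition 4.** A *product system* consists of variables $y_1,\dots,y_n$, nonempty bounded open intervals $J_1,\dots,J_n$ with positive rational endpoints, and finitely many constraints
$$\prod_{i\in I}(y_i+a)=\gamma,\qquad 1\le|I|\le3,\quad a\in\{0,1\},\quad\gamma\in\mathbb Q .$$
Within each constraint, the intervals $J_i$ with $i\in I$ must be pairwise disjoint. A *solution* is a point of $\prod_iJ_i$ that satisfies all constraints.

**Lemma 4.** *From an integer polynomial $F$, one can compute a product system that has a rational solution if and only if $F$ has a rational zero. The numbers of variables and constraints are bounded in terms of the degree and the number of variables of $F$.*

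We now describe the intended trajectory. Fix a product system with $n$ variables and $m$ constraints, and put
$$D=m+n+3,\qquad V=\{0,\dots,D\},\qquad R=\{3,\dots,D-1\},\qquad B=\prod_i\overline{J_i}.$$
Match the states in $R$ bijectively with the constraints and the variables. For the state $s$ of a constraint, let $I_s$ be its index set. For the state $s$ of the variable $y_i$, let $I_s=\{i\}$.

For a small parameter $\delta>0$ and a number $y>0$, set $\ell_y(z)=(y+2)(z-\delta)-2\delta$. Its root
$$\zeta(y)=\delta\Big(1+\frac2{y+2}\Big)$$
lies in $(\delta,2\delta)$ and is strictly decreasing in $y$. Moreover,
$$\ell_y(\delta)=-2\delta,\qquad \ell_y\big((2+a)\delta\big)=(1+a)\,\delta\,(y+a)\quad\text{for }a\in\{0,1\}.\tag{1}$$
For $\mathbf y\in B$, define
$$p_1=z,\qquad p_2=z^2+\delta(1+z+\dots+z^D),\qquad p_D=z^D,$$
and, for $s\in R$,
$$p_s=q_s\prod_{i\in I_s}\ell_{y_i},\qquad q_s=\prod_{k=1}^{s-|I_s|}\big(z-(k+3)\delta\big)\prod_{k=1}^{D-s}\Big(1-\frac{\delta z}{k}\Big).$$
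If $(D+3)\delta^2<1$, then $q_s$ has $D-|I_s|$ distinct roots, all greater than $3\delta$. Finally, with $c=1/(2D^2)$ and $\varepsilon>0$, define the vector $f(z)\in\mathbb R^V$ by
$$f_s=c+\varepsilon p_s\quad(1\le s\le D),\qquad f_0=1-\sum_{s=1}^Df_s .$$

The roots of $q_s$ are placed so that $p_s$ tends to a positive multiple of $z^s$ as $\delta\to0$. This is what allows a Markov chain to follow the curve $f$.

**Lemma 5.** *One can compute a rational $\delta>0$ with $(D+3)\delta^2<1$ and the following property. For all rational $\mathbf y\in B$ and rational $\varepsilon\in(0,1]$, there is a rational rate matrix $Q$ on $V$, with all rates positive, such that $Qf(z)=-zf'(z)$.*

**Proof of Theorem 3.** Given $b$, apply Lemma 4 to $F_{\mathbb Q}(b,\cdot)$. The resulting $D$ is bounded independently of $b$. Take $\delta$ from Lemma 5, put $N=(D+1)^D$, and choose an integer $Z>\max(N,D/\delta)$. For a constraint $(I_s,a,\gamma)$ with state $s$, put
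$$\beta_s=\big((1+a)\delta\big)^{|I_s|}\,\gamma\;q_s\big((2+a)\delta\big).$$
Choose a rational $\varepsilon\in(0,1]$ such that $\varepsilon|\beta_s|\le c$ for all constraints, and $\varepsilon|p_s(z)|\le c$ for all $s\ge1$, $z\in[0,Z]$ and $\mathbf y\in B$. Then $f(z)$ is a distribution for $z\in[0,Z]$. By (1), the distribution $f(\delta)$ is rational and does not depend on $\mathbf y$.

Write $[s:\alpha]$ for the atom saying that state $s$ has probability $c+\varepsilon\alpha$. For an interval $J$, write $[s:J]$ for $\langle s,c+\varepsilon J\rangle$. Abbreviate $\Diamond^{(0,1]}$ to $\Diamond$. Let $\varphi_b$ be the conjunction of the following snapshots:

- **(S1)** the complete snapshot of $f(\delta)$ on $V$;
- **(S2)** $\Diamond\big([1:k]\wedge[2:p_2(k)]\wedge[D:k^D]\big)$, for $k=1,\dots,N$;
- **(S3)** $\Diamond\big([1:\rho]\wedge[s:0]\big)$, for each $s\in R$ and each root $\rho$ of $q_s$;
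- **(S4)** $\Diamond\big([1:\zeta(J_i)]\wedge\bigwedge_{s\in R:\,i\in I_s}[s:0]\big)$, for $i=1,\dots,n$;
- **(S5)** $\Diamond\big([1:(2+a)\delta]\wedge[s:\beta_s]\big)$, for each constraint $(I_s,a,\gamma)$.

*A rational solution gives a model.* Let $\mathbf y$ be a rational solution, and take $Q$ from Lemma 5. Choose a positive integer $\lambda$ with $Ze^{-\lambda}<\delta$. The rational chain $(V,\lambda Q,f(Z))$ has trajectory $\mu_t=f(Ze^{-\lambda t})$. As $t$ ranges over $(0,1]$, the argument of $f$ takes every value in $[\delta,Z)$. Hence (S1)–(S4) hold by the definition of the $p_s$, and (S5) holds by (1).

*A model gives a rational solution.* Consider any $\mathbb Q$-model of $\varphi_b$, and put $g_s=(\mu_t(s)-c)/\varepsilon$ for $1\le s\le D$. By (S1) and Lemma 2, the $g_s$ are polynomials in $u$ that lie in a space $\mathcal P$ as in Lemma 3.

By (S2), $g_1$ is nonconstant, and each of $g_2-p_2(g_1)$ and $g_D-g_1^D$ has $N$ distinct positive roots. Every exponent in these two polynomials is a sum of $D$ numbers from $\{n_0,\dots,n_r\}$, so each has at most $N$ terms. By Descartes' rule, both vanish identically. Lemma 3 now gives unique real polynomials $\tilde p_s$ of degree at most $D$ such that
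$$g_s=\tilde p_s(g_1).$$
Their coefficients are rational. Indeed, the Taylor coefficients of $g_s$ and $g_1^k$ at $t=0$ are rational, so the coefficients of $\tilde p_s$ are the unique solution of a rational linear system.

By (S4), there are real numbers $y_i\in J_i$ such that $\tilde p_s(\zeta(y_i))=0$ whenever $i\in I_s$. Form the polynomials $p_s$ with this $\mathbf y$. For $s\in R$, the polynomials $\tilde p_s$ and $p_s$ agree at $\delta$ by (S1), at the roots of $q_s$ by (S3), and at the points $\zeta(y_i)$ with $i\in I_s$. The last points are distinct because their intervals $J_i$ are disjoint. This gives $D+1$ distinct points in all, so $\tilde p_s=p_s$.

Since $q_s$ does not vanish at $2\delta$ or $3\delta$, (S5) and (1) show that $\mathbf y$ satisfies every constraint. Finally, for the state $s$ of the variable $y_i$, the number $\tilde p_s(2\delta)=\delta\,q_s(2\delta)\,y_i$ is rational. Hence $y_i$ is rational.

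Thus $\varphi_b$ has a $\mathbb Q$-model if and only if $b\in H$. ∎

## 6 Real Chains

Lemma 2 fails for real chains, and the unknowns of the previous section would no longer have to be rational. Instead, we store integers in frequencies of oscillation.

Fix $m\ge1$, and put
$$V=\{0,*,1,\dots,m,\bar1,\dots,\bar m\},\qquad d=2m+2,\qquad\eta=\frac1{10d^2},\qquad h_j=2^{-j-1}.$$
Write $v_s(t)=\mu_t(s)-1/d$. Conditions such as $v_s=0$, $v_s>0$ and $v_s\le0$ are atoms. Let $\nu$ be the distribution on $V$ with
$$\nu(*)=\frac3{2d},\qquad\nu(j)=\frac{1+\eta/2}{d},\qquad\nu(\bar j)=\frac{1+\eta^2/2}{d}\qquad(1\le j\le m),$$
and with the remaining mass at state $0$. Let $\psi_m$ be the conjunction of the following formulas, for $1\le j\le m$:

- **(F1)** the complete snapshot of $\nu$ on $V$;
- **(F2)** $\Diamond^{[t,t]}(v_j=0)$ for $t\in h_j\mathbb N\cap[0,d]$, and $\Diamond^{[k,k]}(v_{\bar j}=0)$ for $k=0,\dots,d$;
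- **(F3)** $\neg\big(\mathbf{true}\,U^{[0,2]}\,\Phi\,U^{(0,1]}\,\mathbf{true}\,U^{[h_j,h_j]}\,\Phi\big)$, for $\Phi=(v_j>0)$ and for $\Phi=(v_j<0)$;
- **(F4)** $\mathrm{Seq}(v_j>0)$.

Formula (F3) uses time reset to say that a delay of $h_j$ reverses the sign of $v_j$.

**Definition 5.** Let $\mathbf x=(x_1,\dots,x_m)$ consist of positive odd integers, and put $n_j=2^jx_j$. A chain *encodes* $\mathbf x$ if, for each $j$, the functions $v_j(t)$ and $\sin(2\pi n_jt)$ have the same sign for all $t\ge0$ outside a locally finite set.

**Lemma 6.** *Every $\mathbb R$-model of $\psi_m$ encodes some $\mathbf x$. Conversely, every tuple $\mathbf x$ of $m$ positive odd integers is encoded by an $\mathbb R$-model of $\psi_m$ with state set $V$ and all rates positive.*

The order in which the signs change reveals arithmetic relations between the frequencies.

**Lemma 7.** *For each condition below, one can compute a path formula that holds in a chain encoding $\mathbf x$ if and only if $\mathbf x$ satisfies the condition:*

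1. *$x_j\le C$, for a given positive integer $C$;*
2. *$x_i\le x_j$, and likewise $x_i=x_j$, for given $i<j$;*
3. *$x_j$ divides $2x_{j+2}-x_{j+1}$;*
4. *$x_{j+1}$ divides $x_{j+2}$, and $\dfrac1{x_j}=\dfrac1{x_{j+1}}+\dfrac2{x_{j+2}}$.*

**Proof of Theorem 4.** Path formulas are closed under Boolean operations. By Lemmas 6 and 7, a Boolean combination of conditions 1–4 has a solution in positive odd integers if and only if the corresponding formula, conjoined with $\psi_m$, has an $\mathbb R$-model. It remains to express Diophantine equations by such combinations, using auxiliary variables.

Conditions 1 and 2 give equality with a constant and all comparisons between variables. Conditions 3 and 4 can be imposed on any three variables, by copying these to three fresh consecutive variables. We never negate a condition that uses auxiliary variables.

For positive odd integers $x,x',x''$ with $x'\le x$, we have
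$$2x''=x+x'\iff x''\le x\ \text{ and }\ x\mid 2x''-x'.$$
The forward implication is clear. For the converse, $2x''-x'-x$ is even and divisible by the odd number $x$, and it lies strictly between $-2x$ and $x$. Hence it is zero. Exchanging $x$ and $x'$ handles the other order, so the relation $2x''=x+x'$ is expressible.

Represent $y\in\mathbb N$ by the odd number $2y+1$. We can then express constants and the relation $2y''=y+y'$. This gives addition, since
$$y+y'=y''\iff\exists w,w'\in\mathbb N:\quad 2y=0+w,\quad 2y'=0+w',\quad 2y''=w+w'.$$
Applied to $(x,x+2,x'')$, condition 4 says exactly that $x''=x(x+2)$. For the represented numbers, this reads $y''=2y^2+4y+1$. Together with addition it gives squaring. Multiplication follows from $(y+y')^2=y^2+2yy'+y'^2$.

We can therefore express $F_{\mathbb N}(b,\mathbf y)=0$, after moving the negative terms to the other side. The input $b$ enters only through one condition $x_j=2b+1$, so $m$ does not depend on $b$. The resulting formula $\varphi_b$ has an $\mathbb R$-model if and only if $b\in H$. ∎

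## 7 Examples

We first return to the requirement in the introduction. Let $\Phi_+=\langle0,(\frac13,1]\rangle$ and $\Phi_-=\langle0,[0,\frac13)\rangle$. Let $\varphi$ be the conjunction of $\mathrm{Seq}(\Phi_+,\Phi_-,\Phi_+,\Phi_-)$ and the complete snapshot of $\nu=(\frac12,\frac14,\frac14)$ on $\{0,1,2\}$.

Suppose that $\varphi$ had a rational model. By Lemma 2, $\mu_t(0)-\frac13$ would be a nonzero polynomial in $u$ with at most three terms. It would have three positive roots, contrary to Descartes' rule.

For a real model, take
$$Q=10\begin{pmatrix}-1&0&1\\1&-1&0\\0&1&-1\end{pmatrix},\qquad\tau=\frac1{100},\qquad\mu=e^{-\tau Q}\nu .$$
The vector $\mu$ is a distribution, because its entries sum to $1$ and $\|\mu-\nu\|_1\le e^{1/5}-1<\frac14$. We have $\mu_\tau=\nu$ and
$$\mu_t(0)=\frac13+\frac16e^{-15(t-\tau)}\cos\big(5\sqrt3\,(t-\tau)\big).$$
This function starts above $\frac13$ and crosses it near $t=0.19$, $0.55$ and $0.92$. So $\neg\varphi$ is $\mathbb Q$-valid but not $\mathbb R$-valid.

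Next, we illustrate how the real reduction multiplies. The tuple $\mathbf x=(3,5,15)$ has frequencies $(6,20,120)$. One period of the second sine, followed by four periods of the third, ends at
$$\frac1{20}+\frac4{120}=\frac1{12}.$$
This is exactly the first sign change of the first sine. The formula for condition 4 detects this coincidence, which certifies $15=3\cdot5$. The same formula works for every triple $(x,x+2,x(x+2))$ with $x$ positive and odd.

## 8 Related Works

Guan and Yu [1] study CLL for a given chain, building on the work of Chonev, Ouaknine and Worrell on the continuous Skolem problem [9]. To our knowledge, CLL satisfiability has not been considered before. The closest result is the theorem of Chodil and Kučera [4] that satisfiability and validity of PCTL are highly undecidable. It concerns a branching-time logic with unbounded operators over discrete-time chains. Our results concern a single trajectory over bounded time, and they persist when the state set is prescribed and bounded in size.

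The Markov embedding problem also asks whether a rate matrix exists. There the entire matrix $e^Q$ is given, and Cubitt, Eisert and Wolf [10] proved NP-hardness. Theorem 3 shows that fitting a rational chain to partial observations without time stamps is undecidable.

Several of our tools have earlier sources. Lemma 2 uses the Gelfond–Schneider theorem as the algorithms for the continuous orbit problem do [11,12]. The Vandermonde argument in Lemma 3 is the one behind Hajós' bound on multiple roots of sparse polynomials [13]. Lemma 4 is in the spirit of the bounded normal forms of [14]. In Lemma 6, we turn a linear system into a CTMC by adding uniform damping, a construction recorded by Vahanwala [15]. Obtaining undecidability from sines goes back to Richardson [16], and defining multiplication from divisibility and products of neighbouring numbers is a classical idea (see [17]). What is new here is the use of threshold observations to force the required structure on an arbitrary chain.

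## 9 Conclusion

We have shown that CLL satisfiability is undecidable for rational and for real CTMCs, with a bounded number of named states. The rational case rests on Hilbert's tenth problem over $\mathbb Q$ and needs only snapshots. The real case rests on the problem over $\mathbb N$ and uses time reset.

We have not tried to make $d_1$ and $d_2$ small. We also leave open whether conjunctions of snapshots are decidable over $\mathbb R$, and what happens if models must give positive probability to an unnamed state.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

A linear functional vanishes on all $\mu_t$ if and only if it vanishes on all Taylor coefficients $Q^k\mu/k!$. Hence the two spans agree.

Suppose that the complete snapshot is observed at time $\tau>0$, and let $s\notin V$. Then $\mu_\tau(s)=0$. Since $\frac{d}{dt}\mu_t(s)\ge Q_{ss}\mu_t(s)$, the nonnegative function $e^{-Q_{ss}t}\mu_t(s)$ is nondecreasing. It therefore vanishes on $[0,\tau]$, and by analyticity it vanishes everywhere. ∎

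### A.2 Proof of Lemma 2

Let the snapshot be observed at time $\tau>0$. Then $\mu_\tau$ is a rational vector. By Lemma 1, $W$ has a basis $\mu,Q\mu,\dots,Q^{l-1}\mu$ with $l\le|V|$. These vectors are rational, so every rational vector in $W$ has rational coordinates in this basis. In particular, the matrix $A$ of $Q|_W$ is rational. The matrix $e^{\tau A}$ is rational as well, because $e^{\tau Q}Q^k\mu=Q^k\mu_\tau$.

Let $\alpha,\beta$ be nonzero eigenvalues of $A$. The numbers $\alpha,\beta,e^{\tau\alpha},e^{\tau\beta}$ are algebraic. Theorem 1, applied to $\tau\alpha$ and $\tau\beta$, shows that $\beta/\alpha$ is rational. Taking $\beta=\overline\alpha$ gives $\overline\alpha=\pm\alpha$. Since $\operatorname{Re}\alpha<0$, the number $\alpha$ is real. So all nonzero eigenvalues are negative integer multiples of a single $\lambda>0$. Zero is also an eigenvalue, since $\mu_t$ does not tend to zero.

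It remains to show that $A$ is diagonalizable. Let $A=A_1+A_2$ be its Jordan decomposition, with $A_1$ semisimple and $A_2$ nilpotent. Then $e^{\tau A}=e^{\tau A_1}e^{\tau A_2}$ is the multiplicative Jordan decomposition of $e^{\tau A}$. The Jordan components of a rational matrix are rational, so $A_2$ and $e^{\tau A_2}$ are rational. The logarithm of a unipotent matrix is a finite rational series, so $\tau A_2$ is rational too.

If $A_2\ne0$, then $\tau$ is rational. Theorem 1 then shows that $A$ has no nonzero eigenvalue. Hence $\mu_t$ is a bounded polynomial in $t$, so it is constant and $A=0$. This is a contradiction. ∎

### A.3 Proof of Lemma 3

After replacing a power of $u$ by a new variable, we may assume $\gcd(n_1,\dots,n_r)=1$.

If $g$ is a monomial, then $p(g)$ has $D+1$ terms, proportional to $1,g,\dots,g^D$. All of them lie in $\mathcal P$, and they form a basis because $\dim\mathcal P\le D+1$.

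Otherwise, $g$ has a nonzero complex root. Let $\rho$ be any such root, and write $g^D=\sum_jc_ju^{n_j}$. Applying $(u\frac d{du})^k$ and evaluating at $\rho$ gives
$$\sum_{j=0}^rn_j^k\,c_j\rho^{n_j}=0\qquad(0\le k<D),\tag{2}$$
where $0^0=1$. If $\rho$ were a multiple root of $g$, this would also hold for $k=D$. The vector $(c_j\rho^{n_j})_j$ is nonzero, and Vandermonde matrices with distinct nodes are invertible. It follows that $\rho$ is simple, that $r=D$, and that every $c_j$ is nonzero.

As a linear system in the vector $(c_j\rho^{n_j})_j$, (2) has a one-dimensional solution space. The first entry $c_0$ of this vector does not depend on $\rho$. So the numbers $\rho^{n_j}$ are the same for all nonzero roots $\rho$. Since the $n_j$ have greatest common divisor $1$, there is only one such root. Also $g(0)^D=c_0\ne0$. Hence $g$ has degree one, $n_D=D$, and $\mathcal P$ consists of all polynomials of degree at most $D$. ∎

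### A.4 Proof of Lemma 4

Every rational number has the form $\frac1{x-1}-\frac1{x'-1}$ with rational $x,x'\in(1,2)$. Make this substitution for each variable of $F$, and clear denominators. We obtain an equation $G_+=G_-$ in variables ranging over $(1,2)$, where $G_+$ and $G_-$ have nonnegative integer coefficients. Adding $1$ to both sides, we may assume that neither is the zero polynomial.

Since $x+x'=x'(x/x'+1)$, the quotient $G_+/G_-$ can be evaluated from the variables and positive constants by multiplication, division and adding $1$. Introduce a variable for each constant and each intermediate result, and require the final result to be $1$. All equations now have one of the forms
$$x=\gamma,\qquad xx'=x'',\qquad x+1=x'.$$
Interval arithmetic gives an integer $M\ge2$ such that all values lie in $(1/M,M)$ whenever the inputs lie in $[1,2]$. Assign the interval $(1/M,M)$ to the new variables.

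Replace each equation $xx'=x''$ by
$$xw_1=M^2,\qquad x'w_2=M^4,\qquad w_1w_2x''=M^6,$$
with fresh variables $w_1\in(M,M^3)$ and $w_2\in(M^3,M^5)$.

Put $\Gamma=(M+1)^2$. Replace each equation $x+1=x'$ by
$$xw_1=2M^2,\qquad w_1w_2=M^2,\qquad(w_2+1)(w_3+1)=\Gamma,\qquad(w_3+1)(x'+1)=2\Gamma,$$
with fresh variables $w_1\in(2M,2M^3)$, $w_2\in(\frac1{2M},\frac M2)$ and $w_3\in(M,\Gamma)$. These equations give $w_2=x/2$ and $x'+1=2(w_2+1)=x+2$.

In both replacements, the equations before the last determine the fresh variables, with rational values in the stated intervals. The last equation is then equivalent to the replaced one. The intervals within each constraint are disjoint. The size bound follows from the construction. ∎

### A.5 Proof of Lemma 5

Write $p=(p_1,\dots,p_D)^{\mathsf T}$ as
$$p(z)=C\,(z,z^2,\dots,z^D)^{\mathsf T}+p(0).$$
The entries of $C$ and $p(0)$ are polynomials in $\delta$ and $\mathbf y$ with rational coefficients. At $\delta=0$, we have $p(0)=0$, and $C$ is diagonal with diagonal entries at least $1$ on $B$.

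Let $\Lambda=\operatorname{diag}(1,\dots,D)$. When $C$ is invertible, put
$$L=C\Lambda C^{-1},\qquad\kappa=L\big(c\mathbf 1+\varepsilon p(0)\big).$$
Then $zp'=L(p-p(0))$, and so
$$-zf_s'=\kappa_s-\sum_{k=1}^DL_{sk}f_k\qquad(1\le s\le D).$$
With the convention $L_{s0}=0$, define, for $0\le k\le D$,
$$Q_{sk}=\kappa_s-L_{sk}\quad(s\ge1),\qquad Q_{0k}=-\sum_{s=1}^DQ_{sk}.$$
The columns of $Q$ sum to zero. Since $\sum_kf_k=1$, the identity $Qf=-zf'$ holds in the rows $s\ge1$. It follows in row $0$ by summation. The matrix $Q$ is rational when $\delta,\varepsilon,\mathbf y$ are.

At $\delta=0$, we have $L=\Lambda$, and the off-diagonal entries are
$$Q_{sk}=sc>0\quad(s\ge1,\ k\ne s),\qquad Q_{0k}=k-\frac{cD(D+1)}2\ge\frac12\quad(k\ge1).$$
By compactness, for all sufficiently small $\delta$, the matrix $C$ is invertible and all rates are positive for every $(\mathbf y,\varepsilon)\in B\times[0,1]$. For a given rational $\delta$, this is a first-order statement about the real field, so it is decidable [18]. Testing $\delta=\frac12,\frac14,\dots$ finds a suitable value with $(D+3)\delta^2<1$. ∎

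### A.6 Proof of Lemma 6

**Every model encodes a tuple.** By (F1) and Lemma 1, the space $W$ is supported on $V$, so $\dim W\le d$. Let $s$ be one of the states $j,\bar j$ with $1\le j\le m$. The number $v_s(k)$ is the value of the linear functional $\xi\mapsto\xi(s)-\frac1d\mathbf 1^{\mathsf T}\xi$ at $(e^Q)^k\mu$. By the Cayley–Hamilton theorem on $W$, the sequence $(v_s(k))_{k\in\mathbb N}$ satisfies a linear recurrence of order at most $d$. By (F2), it is identically zero. Hence $\mu_\infty(s)=1/d$.

The vectors $\mu_0-\mu_\infty$ and $\mu_1-\mu_\infty$ are therefore supported on $\{0,*\}$, and their entries sum to zero. The first is nonzero, since a constant trajectory cannot satisfy both (F2) and (F4). Thus $\mu_1-\mu_\infty=\rho(\mu_0-\mu_\infty)$ for some real $\rho$. Applying $e^{Qt}$ gives
$$\mu_{t+1}-\mu_\infty=\rho(\mu_t-\mu_\infty),\qquad\text{and in particular}\qquad v_j(t+1)=\rho\,v_j(t).\tag{3}$$

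By (F3) and continuity, $v_j(t)v_j(t+h_j)\le0$ for all $t\in(0,2]$. By (F4), the analytic function $v_j$ is not identically zero. So, for all but finitely many $t\in(0,1]$, the numbers
$$v_j(t+kh_j),\qquad k=0,1,\dots,2^{j+1},\tag{4}$$
are nonzero and alternate in sign. Comparing the first and the last with (3) gives $\rho>0$.

Put $w(t)=\rho^{-t}(\mu_t-\mu_\infty)$. This function has period $1$ and satisfies $\dot w=Qw-(\ln\rho)w$. Its Fourier coefficients therefore satisfy
$$Q\,\hat w(n)=(\ln\rho+2\pi in)\,\hat w(n).$$
The nonzero coefficients are eigenvectors for distinct eigenvalues, so they are linearly independent. They are supported on $V$ and their entries sum to zero, so there are at most $2m+1$ of them. As $w$ is real, it has at most $m$ positive frequencies.

Now consider
$$\tilde w_j(t)=\sum_{k=0}^{2^{j+1}-1}(-1)^k\,w_j(t+kh_j).$$
By (4) and periodicity, $\tilde w_j$ has the same sign as $v_j$ outside a locally finite set. In particular, it is nonzero. Summing a geometric series shows that a frequency $n$ can occur in $\tilde w_j$ only if $e^{2\pi inh_j}=-1$, that is, only if $n$ is an odd multiple of $2^j$.

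For each $j$, then, $w$ has a positive frequency $n_j=2^jx_j$ with $x_j$ odd. These $m$ frequencies are distinct, so $w$ has no other positive frequency. Consequently
$$\tilde w_j(t)=\alpha_j\sin(2\pi n_jt)+\beta_j\cos(2\pi n_jt).$$
By (F2), $\beta_j=\tilde w_j(0)=0$. By (F4), $\alpha_j>0$. So the chain encodes $\mathbf x$.

**Every tuple is encoded by a model.** Given $\mathbf x$, put $\omega_j=2\pi n_j$. Take $\tau\in(0,1]$ small enough that each $\theta_j=\omega_j\tau$ is less than $\pi$. Define
$$w_*=1,\qquad w_j=\eta\,\frac{\sin\omega_jt}{\sin\theta_j},\qquad w_{\bar j}=\eta^2\,\frac{1-\cos\omega_jt}{1-\cos\theta_j},\qquad w_0=-\sum_{s\ne0}w_s .$$
Then $\dot w_*=0$ and
$$\tau\dot w_j=\frac{\eta\theta_j}{\sin\theta_j}\,w_*-\frac{\theta_j(1-\cos\theta_j)}{\eta\sin\theta_j}\,w_{\bar j},\qquad\tau\dot w_{\bar j}=\frac{\eta\theta_j\sin\theta_j}{1-\cos\theta_j}\,w_j .$$
As $\tau\to0$, the three coefficients tend to $\eta$, $0$ and $2\eta$. Fix $\tau$ so small that all have absolute value at most $3\eta$. These equations give the rows $s\ne0$ of a matrix $A$. Let row $0$ be minus their sum. Then $\dot w=Aw$, the columns of $A$ sum to zero, and its entries have absolute value at most $3d\eta/\tau$.

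Put $\lambda=(\ln2)/\tau$ and
$$Q=(A-\lambda\,\mathrm{Id})\Big(\mathrm{Id}-\frac1d\mathbf 1\mathbf 1^{\mathsf T}\Big),\qquad\mu=\frac{\mathbf 1+w(0)}d .$$
The columns of $Q$ sum to zero, and each off-diagonal entry is at least
$$\frac\lambda d-\frac{6d\eta}\tau=\frac{\ln2-0.6}{d\tau}>0 .$$
The vector $\mu$ is a distribution, because $w(0)$ has entry $1$ at $*$, entry $-1$ at $0$, and zeros elsewhere. Since $Q\mathbf 1=0$ and $Qw=Aw-\lambda w$, the trajectory is
$$\mu_t=\frac{\mathbf 1+e^{-\lambda t}w(t)}d .$$

This chain encodes $\mathbf x$. It satisfies (F1) because $\mu_\tau=\nu$, and (F2) and (F4) are immediate. For (F3), note that $w_j(t+h_j)=-w_j(t)$, as $x_j$ is odd. If $v_j>0$ on an open interval ending at $t$, then $v_j(t)\ge0$, and hence $v_j(t+h_j)\le0$. The case $v_j<0$ is symmetric. ∎

### A.7 Proof of Lemma 7

Let $P_j$ and $N_j$ be the atoms $v_j\ge0$ and $v_j\le0$. Juxtaposition denotes conjunction, and an exponent denotes repetition of a list. By continuity, a conjunction of these atoms holds throughout a nondegenerate interval if and only if the corresponding inequalities for the sines do. The formulas below test only such conditions. We may therefore argue as if $v_j(t)=\sin(2\pi n_jt)$.

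**Condition 1.** The first sign change of $v_j$ is at $1/(2n_j)=h_j/x_j$. So we take $\Box^{[0,h_j/C]}P_j$.

**Condition 2.** Put $r=2^{j-i-1}$, and consider
$$\mathrm{Seq}\big((P_iP_j,\ P_iN_j)^r,\ P_j\big).$$
The times $\tau_1,\dots,\tau_{2r}$ must be the first $2r$ sign changes of $v_j$. Hence $\tau_{2r}=r/n_j=h_i/x_j$. The formula holds exactly when $v_i\ge0$ up to this time, that is, when $x_i\le x_j$. If the last entry is replaced by $N_iP_j$, then $\tau_{2r}$ must be the first sign change of $v_i$. This expresses $x_i=x_j$.

**Condition 3.** Take the conjunction of
$$\neg\mathrm{Seq}(\mathbf{true},\,P_j,\,N_jY)\qquad\text{and}\qquad\neg\mathrm{Seq}(\mathbf{true},\,N_j,\,P_jY)$$
over $Y\in\{P_{j+1}N_{j+2},\ N_{j+1}P_{j+2}\}$. These formulas inspect every sign change of $v_j$ in $(0,1]$, and all the sines have period $1$. So the conjunction says that $v_{j+1}$ and $v_{j+2}$ have the same sign immediately after every time $k/(2n_j)$ with $k\ge1$.

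The sign of $\sin(2\pi nt)$ immediately after $t$ is $(-1)^{\lfloor2nt\rfloor}$. With $\alpha=n_{j+1}/n_j$ and $\beta=n_{j+2}/n_j$, the conjunction thus says
$$\lfloor k\alpha\rfloor\equiv\lfloor k\beta\rfloor\pmod2\qquad\text{for all }k\ge1 .$$
This holds if $(\beta-\alpha)/2$ is an integer. Conversely, taking $k=1,2,4,\dots$ shows that $\alpha/2$ and $\beta/2$ have the same binary digits after the point, so their difference is an integer. Finally, $(\beta-\alpha)/2=(2x_{j+2}-x_{j+1})/x_j$.

**Condition 4.** Write $k=j+1$ and $l=j+2$, and take
$$\mathrm{Seq}\big(P_jP_k,\ P_jN_k,\ P_jN_kN_l,\ P_jP_kP_l,\ (P_jP_l,\ P_jN_l)^4,\ N_jP_l\big).$$
Suppose that it holds. The conditions on $v_k$ force $\tau_3=1/n_k$. At this time $v_l$ passes from negative to positive, so $n_l/n_k$ is an integer. The remaining conditions on $v_l$ force $\tau_{12}=1/n_k+4/n_l$. The conditions on $v_j$ say that $\tau_{12}$ is its first sign change. Hence
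$$n_k\mid n_l\qquad\text{and}\qquad\frac1{2n_j}=\frac1{n_k}+\frac4{n_l}.\tag{5}$$

Conversely, suppose that (5) holds. Take $\tau_1=1/(2n_k)$ and $\tau_3=1/n_k$, and let $\tau_5,\dots,\tau_{12}$ be the next eight sign changes of $v_l$. Choose $\tau_2$ just before $\tau_3$, $\tau_4$ just after $\tau_3$, and $\tau_{13}$ just after $\tau_{12}$. These times witness the formula.

Since $n_i=2^ix_i$ and $x_k$ is odd, (5) is equivalent to condition 4. ∎
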